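# How Wide Is the Optimal Kernel? Sharp Support Bounds for Nonnegative Kernels in Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trosset (1991) studied the probability kernel that minimizes the expected Sobolev error of a density estimate at a fixed sample size $n$. He concluded that its support is compact when the density is symmetric and has light tails. We determine how large the support can be, for both $L^2$ error ($m=0$) and first order Sobolev error ($m=1$). If the density has $m+s$ square-integrable derivatives, $1\le s<2$, then the radius of the support is $o(n^{-(s-1)/(2m+2s+1)})$. If the tails decay like $\exp(-c|x|^p)$, $p>1$, in the norm that measures the error, then the radius is $O((\log n)^{1/p})$. Examples show that both bounds are sharp along subsequences, the second even for a density with $m+s$ derivatives for every $s<1$. For Sobolev error and polygonal densities, an explicit constant $0.2070\ldots$ separates supports that shrink from supports that do not. For one trapezoidal density on $[-3,3]$, the supports converge to $\{-6,0,6\}$.

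Keywords: Density estimation, optimal kernel, compact support, obstacle problem.

## 1 Introduction

Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on the line. The kernel estimator

$$\hat f_n(x):=\frac1n\sum_{i=1}^nK(x-X_i)$$

goes back to Rosenblatt (1956) and Parzen (1962). Watson and Leadbetter (1963) found the best signed $K$ for given $f$ and $n$. Trosset (1991) required $K$ to be a probability density and measured the error in a Sobolev norm.

To treat both criteria, fix $\gamma\ge0$ and let

$$\|u\|^2=\langle u,u\rangle:=\int u^2+\gamma\int (u')^2 .$$

Put $m=0$ if $\gamma=0$ and $m=1$ otherwise. Write $W^\sigma$ for the $L^2$ Sobolev space of real order $\sigma$, and let $W:=W^m$. For $f\in W$ and $n\ge2$, the constrained Watson–Leadbetter problem (CWL) is

$$\underset{K\in W}{\text{minimize}}\quad J(K):=E\|\hat f_n-f\|^2\qquad\text{subject to}\quad K\ge0,\quad\int K=1 .$$

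Let $K_n$ be its solution, $S_n$ the support of $K_n$, and $b_n:=\sup S_n$ the radius of that support.

Trosset's main result, his Theorem 4.1, states that $b_n<\infty$ if $\gamma=1$, $f$ is symmetric, and $f'/f\to\infty$ at $-\infty$. He relates this to the computational advantage of compactly supported kernels. That advantage depends on the size of $S_n$, which the theorem does not bound. The familiar asymptotically optimal kernels (Epanechnikov, 1969; Müller, 1984) suggest that $b_n$ should behave like a bandwidth, and in particular should tend to zero.

We show how far this expectation is justified.

- With two more derivatives than the criterion measures, $b_n$ has the order of the usual bandwidth. With one more, $b_n\to0$. We find the sharp rates in between (Theorems 3.1 and 4.1).
- With any smaller Sobolev index, $b_n$ can be unbounded, even under Trosset's hypotheses. For tails like $\exp(-c|x|^p)$, $p>1$, its largest possible order is $(\log n)^{1/p}$ (Theorems 3.2 and 4.1).
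- For $\gamma>0$, there is a density satisfying Trosset's hypotheses for which $P(X_1-X_2\in S_n)\to1$ along a subsequence (Theorem 4.2).
- The supports fail to shrink for some elementary densities (Section 5).

Among earlier studies of rough densities, van Eeden (1985) considered rescalings of a fixed kernel. Cline (1990) showed that, for a broad class of such densities, the kernels optimal at each sample size are more efficient than any fixed shape. The remote lobes found below are a related phenomenon for nonnegative kernels. We know of no earlier bounds of the present kind for the solution of (CWL).

## 2 Optimality Conditions

We derive the first order conditions afresh, for two reasons. The feasible set of (CWL) is not closed in $W$, because mass can escape to infinity. Also, Trosset's conditions contain $\Psi+\gamma\Psi'$ where integration by parts gives $\Psi-\gamma\Psi''$.

Positive constants $c,C$ may change from line to line and never depend on $n$. Let $r:=(n-1)/n$, $Lu:=u-\gamma u''$, and $g(x):=\int f(y)f(y+x)\,dy$. With $\Phi$ denoting a characteristic function, put

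$$G(x):=\langle f,f(\cdot+x)\rangle=\int\cos(tx)\,\nu(dt),\qquad \nu(dt):=(1+\gamma t^2)|\Phi_f(t)|^2\frac{dt}{2\pi}.$$

Then $G=Lg$ is even and continuous, and $|G|\le G(0)$. For $K\in W\cap L^1$,

$$\begin{aligned}J(K)&=\|K*f-f\|^2+\frac{\|K\|^2-\|K*f\|^2}{n}\\&=G(0)-2\int KG+r\int K\,(K*G)+\frac{\|K\|^2}{n}.\end{aligned}\tag{2.1}$$

**Lemma 2.1** *Problem* (CWL) *has a unique solution $K=K_n$, which is even and continuous. Define*

$$D:=G-rK*G,\qquad\lambda:=\int KD-\|K\|^2/n,\qquad H:=D-\lambda .$$

*Then $\lambda\ge0$, and the following hold.*

(a) *$\langle K,\eta\rangle\ge n\int H\eta$ for all nonnegative $\eta\in W\cap L^1$, with equality if $\eta\le K$.*

(b) *$LK=nH$ on $\{K>0\}$, and $\{H>0\}\subseteq S_n$.*

(c) *The function $\Psi:=g-rK*g-K/n$ satisfies $\Psi\le\lambda$ and $\int\Psi=0$.*

**Proof.** Relax the mass constraint to $\int K\le1$. The relaxed feasible set is convex, and it is closed by Fatou's lemma. As $J$ is continuous and strongly convex on $W$, there is a unique minimizer $K$. It is even because $G$ is.

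The variational inequality says that $\langle K,\eta\rangle/n-\int D\eta\ge-\lambda$ for all feasible $\eta$. Taking $\eta=0$ gives $\lambda\ge0$. Taking $\eta$ of mass one and rescaling gives the inequality in (a). At $\eta=K$ that inequality reads $\lambda(\int K-1)\ge0$, so it is an equality. Applying the inequality to both $\eta$ and $K-\eta$ completes (a).

If $\gamma=0$, then (a) says that $K=nH_+$, which gives (b) and $\Psi\le\lambda$. If $\gamma>0$, then $K$ is continuous, and (b) follows by using test functions supported in $\{K>0\}$ or off $S_n$. To get $\Psi(x)\le\lambda$, take for $\eta$ the double exponential density with $L\eta=\delta_x$.

Finally, $\int\Psi=1-\int K$. If this were positive, then $\lambda=0$ and so $\Psi\le0$, a contradiction. Hence $K$ solves (CWL). □

For an even function $F$, let

$$\Delta_yF(x):=F(x)-\tfrac12\{F(x+y)+F(x-y)\},$$

$$\Gamma_F(x,y):=\Delta_x\Delta_yF(0)=\Delta_yF(0)-\Delta_yF(x).$$

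Write $\Gamma:=\Gamma_G$. Then $\Gamma(x,y)=\int(1-\cos tx)(1-\cos ty)\,\nu(dt)\ge0$, and every even density $k$ satisfies

$$\|k*f-f\|^2=\iint\Gamma(x,y)k(x)k(y)\,dx\,dy.\tag{2.2}$$

Put $J_n:=J(K_n)$, $\bar J_n:=J_n+G(0)/n$, and $U(x):=\int\Gamma(x,y)K_n(y)\,dy$. From (2.1) we obtain $\lambda=G(0)-\int K_nG-J_n$, and

$$H=J_n-U+\frac{K_n*G}{n},\qquad\int UK_n\le J_n,\qquad\|K_n\|^2\le n\bar J_n.\tag{2.3}$$

The next lemma is a form of the usual nondegeneracy argument for obstacle problems; see Caffarelli (1998).

**Lemma 2.2** *Let $\theta>0$. Every point of $S_n$ lies within $d:=(6\gamma/n\theta)^{1/3}$ of a point of $S_n$ at which $H\ge-\theta$.*

**Proof.** It suffices to consider $x$ with $K(x)>0$. If $\gamma=0$, then $H(x)>0$. If $\gamma>0$, assume by symmetry that $K'(x)\ge0$. Were the claim false, we would have $\gamma K''>n\theta$ wherever $K>0$ in $[x,x+d]$. Then $K$ increases on that interval, and $K(x+y)>n\theta y^2/2\gamma$ for $0\le y\le d$. This gives $\int K>1$. □

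**Lemma 2.3** *Let $q(x):=\min(x^2,1)$.*

(a) *If $F$ is the cosine transform of a nonzero, finite, absolutely continuous positive measure, then $\Gamma_F(x,y)\ge c_F\,q(x)q(y)$ for some $c_F>0$.*

(b) *If $F$ is even, then $|\Gamma_F(x,y)|\le4\|F\|_{C^4}\,q(x)q(y)$.*

(c) *There is $c_0>0$, depending only on $\gamma$, such that every density $k$ with $\|k\|^2\le w^{-(2m+1)}$ has at least half its mass outside $[-c_0w,c_0w]$.*

**Proof.** (a) After a reflection, the measure dominates a multiple of Lebesgue measure on some set $B\subseteq[1/M,M]$ with $|B|>0$. Consider the set of $t\in B$ with $1-\cos tx<\epsilon q(x)$. For small $\epsilon$ it is empty if $|x|\le1/M$, and it has measure $O(M\sqrt\epsilon)$ otherwise. Choose $\epsilon$ so that its measure is at most $|B|/3$ for all $x$. Then $(1-\cos tx)(1-\cos ty)\ge\epsilon^2q(x)q(y)$ on at least a third of $B$.

(b) Apply $\|\Delta_xF\|_\infty\le2q(x)\|F\|_{C^2}$ twice.

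(c) For $m=0$, use the Cauchy–Schwarz inequality. For $m=1$, use $\sup k^{3/2}\le\frac32\int k^{1/2}|k'|\le C\|k\|$. □

**Lemma 2.4** *Fix $n$. Let $f_j$ be densities, bounded in $W$, with associated functions $G^{(j)},K^{(j)},H^{(j)}$. Suppose that $\|k*(G^{(j)}-G)\|_\infty\to0$, uniformly over densities $k$ in bounded subsets of $W$. Then $K^{(j)}\to K$ in $W$, and*

$$H^{(j)}-H=G^{(j)}-G+o(1)\quad\text{uniformly.}$$

*In particular, if $f_j\to f$ in $W$, then $K^{(j)}\to K$ in $W$ and $H^{(j)}\to H$ uniformly.*

**Proof.** The $K^{(j)}$ are bounded in $W$ by (2.3). By (2.1), $J^{(j)}-G^{(j)}(0)\to J-G(0)$ uniformly on bounded sets of densities. Since $J(k)\ge J(K)+\|k-K\|^2/n$ for every density $k$, the minimizers converge. It follows that $K^{(j)}*G^{(j)}\to K*G$ uniformly and that $\lambda^{(j)}\to\lambda$. □

## 3 Upper Bounds on the Support

The first bound uses only smoothness.

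**Theorem 3.1** *Suppose that $f\in W^{m+s}$. If $1\le s<2$, then*

$$b_n=o\big(n^{-(s-1)/(2m+2s+1)}\big).$$

*If $s=2$, then $b_n\asymp n^{-1/(2m+5)}$ as $n\to\infty$.*

**Proof.** Let $w:=(n\bar J_n)^{-1/(2m+1)}$, which is bounded. By (2.3) and Lemma 2.3, $\int qK_n\ge cw^2$. Hence

$$U(x)\ge cw^2q(x),\qquad\bar J_n\ge\int UK_n\ge cw^4 .$$

As $H\le\bar J_n-U$, the inequality $H(x)\ge-\bar J_n$ forces $q(x)\le C\bar J_n/w^2$. Apply Lemma 2.2 with $\theta=\bar J_n$, noting that $d\le Cw\le C\bar J_n^{1/2}/w$. We obtain

$$b_n\le C\bar J_n^{1/2}(n\bar J_n)^{1/(2m+1)}\tag{3.1}$$

whenever the right hand side is small enough.

Let $k$ be a smooth even density supported in $[-1,1]$, and let $k_h:=k(\cdot/h)/h$. For $h\le1$,

$$\bar J_n\le J(k_h)+\frac{G(0)}n\le C\int q(ht)^2\,\nu(dt)+\frac{C}{nh^{2m+1}} .$$

The integral is $O(h^{2s})$, and it is $o(h^{2s})$ for $s<2$ by dominated convergence. Take $h=Mn^{-1/(2m+2s+1)}$ with $M$ arbitrarily large. Then $\bar J_n=O(n^{-2s/(2m+2s+1)})$, with $o$ in place of $O$ if $s<2$. Now (3.1) gives the upper bounds, and $b_n\ge c_0w$ gives the lower bound for $s=2$. □

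The second bound uses only the tails. Neither bound requires symmetry.

**Theorem 3.2** *Suppose that, for some $p>1$,*

$$\int_{|x|>R}\{f^2+\gamma(f')^2\}\le C\exp(-cR^p)\qquad\forall\,R>0.\tag{3.2}$$

*Then $b_n\le C(\log n)^{1/p}$ for every $n\ge2$.*

**Proof.** By the Cauchy–Schwarz inequality, $g$ and $|G|$ are bounded by a function $\omega(x):=C_1\exp(-c_1|x|^p)$. Since $\Psi\le\min(\lambda,g)$ and $\int\Psi=0$,

$$\|\Psi\|_1\le2\int\min(\lambda,\omega).\tag{3.3}$$

We first bound $\lambda$ from below, using the geometric series in Trosset's equation (2.3). Let $Q:=n^{-1}\sum_{j\ge1}r^{j-1}K^{*j}$. Then $g-Q=rK*(g-Q)+\Psi$, so $\|g-Q\|_1\le n\|\Psi\|_1$. Define the even density $P$ as we defined $Q$, with $n/2$ in place of $n$. Comparing characteristic functions shows that $Q=\sum_{j\ge1}2^{-j}P^{*j}$.

Choose $a>0$ with $\int_{|x|>3a}g\ge3/4$. If $\|g-Q\|_1\le1/4$, then

$$\frac12\le\int_{|x|>3a}Q\le\frac18+6\int_a^\infty P .$$

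Thus $\int_a^\infty P\ge1/16$, and $\int_{ja}^\infty Q\ge32^{-j}$ for all $j$. As $p>1$, some fixed $j$ satisfies $\int_{ja}^\infty g\le32^{-j}/2$. Hence $\|g-Q\|_1\ge c$ in every case. By (3.3), $c/n\le2\lambda^{1/2}\int\omega^{1/2}$, so $\lambda\ge cn^{-2}$.

We may therefore choose $R=C(\log n)^{1/p}\ge1$ with $\int_{|x|>R}\omega\le\lambda$ and $\int_{|x|\le R}g\ge1/2$. Then $\|\Psi\|_1\le6\lambda R$. Integrating $rK*g\le g+|\Psi|$ over $|x|>R$ gives $\int_{|x|>2R}K\le C\lambda R$. Consequently the function $F:=\omega+K*\omega$, which dominates $|D|$, satisfies

$$\int_{3R}^\infty F\le C\lambda R.\tag{3.4}$$

Next, let $I$ be a component of $\{K>0\}$. Then $L(K1_I)\le nH1_I$ as distributions, because for $\gamma>0$ the derivative of $K1_I$ can only jump upward at the ends of $I$. Summing over components gives $LK\le nH1_{\{K>0\}}$. Test this against a smooth $\chi$ that has compact support in $[3R,\infty)$, equals one on $[4R,M]$, and satisfies $0\le\chi\le1$ and $|\chi''|\le C$. Letting $M\to\infty$,

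$$\lambda\,\big|\{x\ge4R:K(x)>0\}\big|\le\int_{3R}^\infty F+C\int_{3R}^\infty K\le C\lambda R .$$

By (3.4), the set $\{x\ge4R:F(x)\ge\lambda\}$ also has measure at most $CR$. So there is $z\in[4R,CR]$ with $K(z)=0$ and $F(z)<\lambda$.

Finally, let $\eta:=K1_{(z,\infty)}\in W$. For $x>z$, monotonicity of $\omega$ gives $|G(x)|+|(K-\eta)*G(x)|\le F(z)$. Also, $\int\eta\,(\eta*G)=\|\eta*f\|^2\ge0$. By Lemma 2.1(a),

$$0\le\|\eta\|^2/n=\int H\eta\le\{F(z)-\lambda\}\int\eta .$$

Thus $\eta=0$ and $b_n\le z$. □

## 4 Lower Bounds on the Support

If a small feature of $f$ recurs at spacing $z$, then observations near one copy help to estimate the others. The next lemma shows that the optimal kernel cannot remain local in this situation.

Fix an even, nonzero $v\in C_c^\infty(-\frac12,\frac12)$ with $\int v=0$. For $A,\ell,z>0$ and an even integer $N$, let

$$u(x):=\Big(\frac AN\Big)^{1/2}\ell^{\,m-1/2}\sum_{i=1}^Nv\Big(\frac{x-z_i}{\ell}\Big),\qquad z_i:=\Big(i-\frac{N+1}2\Big)z.\tag{4.1}$$

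**Lemma 4.1** *There are $\delta\in(0,1)$ and an even $N$, depending only on $v$ and $\gamma$, with the following property. Let $f$ be a density in the Schwartz class. Let $A,\ell,z$ vary so that $f+u\ge0$ and*

$$A\to0,\qquad\ell\to0,\qquad z/\ell\to\infty,\qquad\ell^2q(z)/A\to0.\tag{4.2}$$

*Put $h:=\delta\ell$, $\theta:=A\delta^4$ and $n:=\lceil\theta^{-1}h^{-(2m+1)}\rceil$. Then the optimal kernel for $f+u$ eventually has $b_n>z/3$.*

**Proof.** Here $G,\Gamma,U,H$ refer to $f+u$. Unsubscripted constants depend only on $v$ and $\gamma$, and all estimates hold eventually.

Write $G=G_f+G_\times+G_u$, where $G_\times$ is the cross term. It is even, and $\|G_\times\|_{C^4}\le C_f\|u\|_1\to0$. Lemma 2.3(a) and (b) therefore give

$$0\le\Gamma-\Gamma_{G_u}\le C_f\,q(x)q(y).\tag{4.3}$$

Direct calculation gives

$$G_u(x)=A\sum_{|i|<N}\Big(1-\frac{|i|}N\Big)V\Big(\frac{x-iz}\ell\Big),\qquad V:=\ell^{2m}v*v-\gamma(v*v)'' .$$

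The function $V$ vanishes outside $(-1,1)$. By Lemma 2.3, $\Gamma_V\asymp q(x)q(y)$ uniformly in $\ell\le1$. Hence, for $|x|,|y|\le z/3$,

$$\Gamma_{G_u}(x,y)\asymp A\,q(x/\ell)q(y/\ell),\tag{4.4}$$

$$\Gamma_{G_u}(z,y)=\frac AN\Delta_{y/\ell}V(0)\le\frac{CA}Nq(y/\ell).\tag{4.5}$$

By (4.2), both $h^4$ and $1/n$ are $o(\theta)$. Testing with the kernel $k_h$ and using (2.2), (4.3) and (4.4), we get $\bar J_n\le C\theta$. Thus $\|K_n\|^2\le Ch^{-(2m+1)}$, and Lemma 2.3(c) gives $\int q(y/\ell)K_n(y)\,dy\ge c\delta^2$.

Suppose that $b_n\le z/3$. Then $U(x)\ge cA\delta^2q(x/\ell)$ on $S_n$. So every $x\in S_n$ with $H(x)\ge-\theta$ satisfies $q(x/\ell)\le C\delta^2$. Fix $\delta$ so that this bound is less than one. Lemma 2.2 then gives $b_n\le Ch$.

It follows from Lemma 2.3(c) that $\|K_n\|^2\ge ch^{-(2m+1)}$, so $\bar J_n\ge c\theta$. It also follows, from (4.3) and (4.5), that

$$U(z)\le C_fh^2q(z)+CA\delta^2/N=o(\theta)+C\theta/(N\delta^2).$$

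Fix $N$ sufficiently large. Then (2.3) gives $H(z)>0$, so $z\in S_n$. This is a contradiction. □

Fix $p>1$, and let $f_0$ be the density proportional to $\exp\{-(1+x^2)^{p/2}\}$. Call an even density $f\in C^m$ *admissible* if

$$|f^{(i)}-f_0^{(i)}|\le f_0/2\qquad(0\le i\le m).$$

Admissible densities satisfy (3.2). When $m=1$ they also satisfy $f'/f\to\infty$ at $-\infty$, and so meet Trosset's hypotheses.

**Theorem 4.1**

(i) *Let $1\le s<2$ and $\epsilon_n\to0$. There is an admissible $f\in W^{m+s}$ such that*

$$b_n>\epsilon_n\,n^{-(s-1)/(2m+2s+1)}\quad\text{for infinitely many }n.$$

(ii) *There are $c>0$ and an admissible $f\in C^\infty$, belonging to $W^{m+s}$ for every $s<1$, such that*

$$b_n>c(\log n)^{1/p}\quad\text{for infinitely many }n.$$

**Proof.** We use a gliding hump construction. At stage $j$ we choose $n_j>n_{j-1}$ and an even $u_j\in C_c^\infty$ of integral zero, so that $f_j:=f_{j-1}+u_j$ satisfies the desired inequality at $n_j$. Since $b_n>R$ means $\int_R^\infty K_n^2>0$, Lemma 2.4 shows that the inequality persists within some distance $\tau_j>0$ of $f_j$ in $W$. We require

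$$|u_j^{(i)}|\le2^{-j-1}f_0\quad(i\le m),\qquad\|u_j\|\le2^{-j}\min(1,\tau_1,\ldots,\tau_{j-1}).\tag{4.6}$$

Then $f:=f_0+\sum u_j$ is admissible and satisfies the inequality at every $n_j$.

We take $u_j$ of the form (4.1), with $\ell$ sufficiently small. By scaling,

$$\|u\|_{C^m}^2\le CA/\ell,\qquad\|u\|^2_{W^{m+s}}\le CA\ell^{-2s}\quad(s\ge0).$$

For (i), choose $\xi=\xi(\ell)\to0$ so slowly that $\xi\ell^{s-2}\to\infty$ and $\xi\ge3\sup_{n\ge1/\ell}\epsilon_n$. Put $A:=\xi\ell^{2s}$ and $z:=\xi\ell^{s-1}$. Then (4.2) holds, the support of $u$ stays bounded, and $u\to0$ in both $C^m$ and $W^{m+s}$. So we can meet (4.6) and also make $\|u_j\|_{W^{m+s}}\le2^{-j}$. The sample size in Lemma 4.1 satisfies $n\ge\ell^{-(2m+2s+1)}$. Therefore

$$b_n>z/3\ge\epsilon_n\,n^{-(s-1)/(2m+2s+1)}.$$

For (ii), put $A:=\ell^2\log(1/\ell)$ and $z:=N^{-1}\{\frac13\log(1/\ell)\}^{1/p}$. Again (4.2) holds. Eventually $f_0\ge\ell^{1/3}$ on the support of $u$, while $\|u\|_{C^m}=o(\ell^{1/3})$. Moreover $u\to0$ in $W^{m+s}$ for every $s<1$. So we can meet (4.6) and also make $\|u_j\|_{W^{m+1-1/j}}\le2^{-j}$.

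As $\log n\sim(2m+3)\log(1/\ell)$, Lemma 4.1 gives $b_n>c(\log n)^{1/p}$, with $c$ independent of $j$. Because $N$ is even, we may also take $u_j$ to vanish on $[-j,j]$. The sum is then locally finite, and $f\in C^\infty$. □

A support of large radius might still be thin. For Trosset's criterion it need not be.

**Theorem 4.2** *Let $\gamma>0$ and $R_n:=(\frac19\log n)^{1/p}$. There is an admissible $f$ such that, along a subsequence,*

$$\frac{|S_n\cap[-R_n,R_n]|}{2R_n}\to1\qquad\text{and}\qquad P(X_1-X_2\in S_n)\to1 .$$

**Proof.** We use the same construction. At stage $j$ we require that $\{H\le0\}$ have probability less than $1/j$ under two laws: the uniform law on $[-R_{n_j},R_{n_j}]$, and the law with density $f_0*f_0$. By Lemma 2.4, this property persists under small perturbations in $W$. It suffices, by Lemma 2.1(b) and the bound $g\le\frac94f_0*f_0$.

Let $a:=1/(2j)$. On $[0,2\pi]$, the series $\sum_{i\ge1}(i^{-2}-i^{-4})\cos ix$ is a quartic polynomial with leading coefficient $1/48$. Applying $\Delta_a$ twice shows that

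$$\sum_{i\ge1}(i^{-2}-i^{-4})(1-\cos ia)^2\cos ix=a^4/8\qquad\forall\,x\in[2a,2\pi-2a].$$

Truncate to obtain a finite sum $T(x)=\sum_{i\ge1}t_i\cos ix$, with $t_i\ge0$ and $T\ge a^4/16$ on that interval. Let $Y(x):=\sum i^{-2}(2t_i)^{1/2}\sin ix$.

Let $\chi$ be smooth, even, and supported in $[-R_n-1,R_n+1]$, with $0\le\chi\le n^{-1/8}$ and $\chi=n^{-1/8}$ on $[-R_n,R_n]$. Put

$$u(x):=\alpha^{-2}\{\chi(x)Y(\alpha x)\}' .$$

This function is even and has integral zero. For fixed $n$ and $\alpha\to\infty$, we have $u=O(1/\alpha)$ and $u'(x)=\chi(x)Y''(\alpha x)+O(1/\alpha)$. Since $f_0\ge n^{-1/9-o(1)}$ on the support of $\chi$, condition (4.6) holds if first $n$ and then $\alpha$ are taken large.

The mean over $y$ of $Y''(y)Y''(y+x)$ is $T(x)$. Hence adding $u$ to $f_{j-1}$ changes $G(x)$ by

$$\gamma(\chi*\chi)(x)\,T(\alpha x)+O(1/\alpha),\tag{4.7}$$

uniformly in $x$. As $T$ has mean zero, integration by parts shows that the convolution of (4.7) with a density $k$ is $O((1+\|k\|)/\alpha)$. By Lemma 2.4, $H$ also changes by (4.7), up to $o(1)$.

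For the smooth density $f_{j-1}$, the proof of Theorem 3.1 gives $J_n=O(n^{-4/7})$. By the Cauchy–Schwarz inequality, $U\le2\{G(0)J_n\}^{1/2}$. Thus $\|H\|_\infty=O(n^{-2/7})$ before the change, whereas $\chi*\chi\ge R_nn^{-1/4}$ on $[-R_n,R_n]$.

So, for large $n$ and then large $\alpha$, the new $H$ is positive at every $x\in[-R_n,R_n]$ for which $\alpha x$ is at distance at least $2a$ from $2\pi\mathbb Z$. Under any absolutely continuous law, the probability that this distance is less than $2a$ tends to $1/(\pi j)$ as $\alpha\to\infty$. The mass of $f_0*f_0$ outside $[-R_n,R_n]$ tends to zero as $n\to\infty$. This completes stage $j$. □

## 5 Polygonal Densities

No elaborate construction is needed to keep the support from shrinking. Let $\gamma>0$. Let $f$ be continuous, compactly supported and piecewise linear, with slope changes $d_i$ at finitely many knots $a_i$. Define

$$\rho(z):=\sum_{a_i-a_j=z}d_id_j\Big/\sum_id_i^2 .$$

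Let $\beta=2.3650\ldots$ be the root of $\tan\beta+\tanh\beta=0$ in $(\pi/2,\pi)$, and let

$$\rho_*:=\frac1{1-\cos\beta\cosh\beta}=0.2070\ldots$$

**Theorem 5.1** *For such $f$ and all large $n$, the set $S_n$ contains zero and lies within $Cn^{-1/4}$ of the finite set $Z:=\{z:\rho(z)\ge\rho_*\}$. If $\rho(z)>\rho_*$ for some $z\ne0$, then $\liminf b_n>0$.*

**Proof.** Let $\kappa:=\gamma\sum d_i^2$. Then $(G-g)''=-\kappa\sum_z\rho(z)\delta_z$, and $g''$ is bounded. Let $z_x$ be a difference of knots nearest to $x$. For small $|y|$, uniformly in $x$,

$$\Gamma(x,y)=\frac\kappa2\big\{|y|-\rho(z_x)(|y|-|x-z_x|)_+\big\}+O(y^2).\tag{5.1}$$

We have $\rho(0)=1$, and $\rho(z)<1$ for $z\neq0$. Together with Lemma 2.3(a), this gives

$$\Gamma(x,y)\ge c\min(|x|,|y|,1).\tag{5.2}$$

We first identify the shape of the central lobe. Consider, over densities, the functional

$$I(k):=\iint\min(|x|,|y|)k(x)k(y)\,dx\,dy+\frac12\int(k')^2 .$$

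Write $\zeta:=(\beta-|x|)_+$. Let $k_*(x):=a\sin\zeta\sinh\zeta$, with $a$ chosen to give mass one. The equation for $\beta$ makes $k_*$ continuously differentiable at zero.

The even function $M(x):=\int\min(|x|,|y|)k_*(y)\,dy$ satisfies $M(0)=M'(\beta)=0$ and $M''=-2k_*$ on $(0,\infty)$. Hence

$$M(x)=a(\cos\zeta\cosh\zeta-\cos\beta\cosh\beta),\qquad\mu:=\int|y|k_*(y)\,dy=a/\rho_* .$$

Therefore $M-k_*''/2$ equals $\mu(1-\rho_*)$ for $|x|<\beta$, and equals $\mu$ for $|x|>\beta$. Since $\min(|x|,|y|)$ is a positive semidefinite kernel, expanding about $k_*$ gives

$$I(k)\ge I(k_*)+\frac12\int(k'-k_*')^2,\qquad I(k_*)=\mu(1-\rho_*),$$

for every density $k$.

Now put $h:=(4\gamma/\kappa n)^{1/4}$ and $k_n(y):=hK_n(hy)$. Testing with $k_*(\cdot/h)/h$ and using (5.1) gives $\limsup2J_n/\kappa h\le I(k_*)$. Thus $\int(k_n')^2$ is bounded. By (2.2) and (5.2), the densities $k_n$ are tight.

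Every subsequence of $k_n$ therefore has a further subsequence converging locally uniformly to a density $k$. By Fatou's lemma and weak lower semicontinuity, $I(k)\le\liminf2J_n/\kappa h$ along it. Consequently

$$k_n\to k_*\ \text{locally uniformly},\qquad2J_n/\kappa h\to\mu(1-\rho_*).\tag{5.3}$$

In particular, $0\in S_n$ for large $n$.

Let $\rho':=\max_{z\notin Z}\rho(z)$, so that $0\le\rho'<\rho_*$. Restrict the integral defining $U$ to $|y|\le\beta h$. By (5.1) and (5.3),

$$2U(x)/\kappa h\ge\mu(1-\rho')-o(1),$$

uniformly over $x$ at distance at least $\beta h$ from $Z$. For such $x$ and large $n$, (2.3) gives $H(x)<-ch$. Apply Lemma 2.2 with $\theta=ch$. Since $(nh)^{-1/3}\asymp h$, this proves the first assertion.

Finally, suppose that $\rho(z)>\rho_*$ for some $z\neq0$, and that $b_n\to0$ along a subsequence. By the first assertion, $b_n\le Ch$ along it. Then (5.1) and (5.3) give $2U(z)/\kappa h\to\mu(1-\rho(z))$. Thus $H(z)>0$ eventually, so $z\in S_n$. This is a contradiction. □

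As an example, let $f$ be the trapezoidal density of the sum of independent uniform variables on $[-1,1]$ and $[-2,2]$. It is symmetric and log-concave. Its slope changes at $-3,-1,1,3$ are proportional to $1,-1,-1,1$, so

$$\rho(2)=-\tfrac14,\qquad\rho(4)=-\tfrac12,\qquad\rho(6)=\tfrac14>\rho_* .$$

Hence $S_n\to\{-6,0,6\}$ in the Hausdorff metric, for every $\gamma>0$. For a symmetric triangular density, by contrast, the largest value of $\rho$ away from zero is $1/6<\rho_*$, and $b_n=O(n^{-1/4})$.

Step functions play the corresponding role for the $L^2$ criterion.

**Theorem 5.2** *Let $\gamma=0$, and let $f$ be a step density with finitely many jumps $d_i$ at points $a_i$. Define $\rho$ as above. If $\rho(z)>0$ for some $z\ne0$, then $\liminf b_n>0$.*

**Proof.** Now $\Delta_yG(x)=\frac12(\sum d_i^2)\sum_z\rho(z)(|y|-|x-z|)_+$ exactly, and

$$D(x)=G(x)/n+r\int\Delta_yG(x)K_n(y)\,dy.$$

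Suppose that $b_n\to0$ along a subsequence. Since $K_n=nH_+$, we eventually have $\lambda=D(b_n)=G(b_n)/n\le C/n$. By Lemma 2.3(c), however,

$$D(z)\ge c\int|y|K_n(y)\,dy\ge c/(n\bar J_n).$$

As $\bar J_n\to0$, it follows that $H(z)>0$ eventually. This is a contradiction. □

The equal mixture of the uniform densities on $[-1,1]$ and $[-2,2]$ is an example, with $z=1$.

## 6 Discussion

Compact support of the optimal nonnegative kernel can be made quantitative through smoothness or through tail decay. Theorems 3.1 and 3.2 do this, and Theorem 4.1 shows that neither order can be improved. In the Sobolev scale, exactly one derivative beyond the criterion is needed to guarantee that the support shrinks. Symmetry and light tails do not replace it.

These results concern the exact optimizer. By Lemma 2.3(a), its mass outside any fixed neighborhood of zero is $O(J_n^{1/2})$, so remote lobes do not by themselves imply that conventional kernels are inefficient. They do limit what exact optimality can say in favor of kernels with small support. For the density in Theorem 4.2, along a subsequence, the support excludes only a vanishing expected proportion of the pairs of observations.

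The examples in Section 4 act along subsequences of sample sizes. We have not determined whether one density can attain those rates at every large $n$, nor what happens in Theorem 5.1 when $\max_{z\neq0}\rho(z)=\rho_*$.
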